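# THE PRICE OF FINITELY MANY SWEEP WIDTHS IN INCREMENTAL SEARCH UNDER THE INVERSE CUBE LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Search theory treats effort as something which can be added to a region a little at a time. This paper asks whether its optimal plans can be approximated by actual tracks, which cannot be moved once they have been run. We consider Koopman's inverse cube law, a stationary target with a bounded density of bounded support, and plans made of straight legs in arbitrary directions. Time is measured by effort, that is, sweep width times track length. In the limit in which sweep widths are small compared with the legs and the region, the least mean time attainable with $m$ different sweep widths exceeds that of the optimal divisible plan by an amount of exact order $m^{-4}$. Thus no fixed number of widths suffices, however small the increments, while an incremental rule using more and more widths does converge. For a target normally distributed about a line, with unrestricted widths, we give a plan which attains the optimal detection probability exactly at the end of every increment.

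## 1. INTRODUCTION

We begin with the operational question and then give its mathematical form.

The optimal plans of Koopman [8] and DeGuenin [4] maximize the probability of detection at all times simultaneously, but they require effort to be infinitely divisible. Stone [11] sought plans which could be carried out in practice. He showed that if increments of size $\Delta$ are placed one at a time in the most rewarding of finitely many cells, then the mean time to find the target tends to the optimum as $\Delta\to0$.

That theorem supposes that detection in a cell depends only on the total effort placed there. A real increment, however, is a set of tracks. Consider Koopman's model of visual search, the inverse cube law [7]. Equally spaced tracks with effort density $z$ detect the target with probability

$$b(z)=\operatorname{erf}(\sqrt\pi\,z/2). \tag{1.1}$$

To obtain $b(z')$ in this way for a slightly larger $z'$, one would have to move the tracks already run. Hence it is not clear that the plan which is optimal for (1.1) can be approximated at all. We show that the answer depends on the number of sweep widths available, and we find the order of that dependence.

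Let the target have a probability density $f$ on the plane. Except in Section 5, we assume that $f\le F<\infty$ and that $f$ vanishes outside a disc of diameter $L$. For any directions of the axes we may therefore take $f$ to vanish outside $R=[0,L]^2$. Let

$$p(x)=1-\exp\left(-\frac1{4\pi x^2}\right),\qquad\text{so that}\qquad \int p(x)\,dx=1 .$$

A *leg* is a segment of length $\ell$ together with a *sweep width* $w>0$. A target abeam of the segment at lateral range $\rho$ is detected with probability $p(\rho/w)$, and other targets are not detected. Different legs act independently. The *effort* of the leg is $w\ell$.

A *plan* is a sequence of legs of infinite total effort, run in order at one unit of effort per unit time. Travel between legs is free. If $Q(s)$ is the probability of failure up to time $s$, the mean time to detection is

$$\mu=\int_0^\infty Q(s)\,ds .$$

A plan has *mesh* $\Delta$ if $w\le\Delta\min(1,\ell)$ for every leg. Small mesh is the situation in which lateral range curves and effort densities are appropriate. Let $\mu(m,\Delta)$ be the infimum of $\mu$ over plans of mesh $\Delta$ which use at most $m$ different sweep widths. The planner may choose these widths.

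For divisible effort, the corresponding optimal quantities are

$$Q^*(s)=\min\left\{\int f\,(1-b(q)) : q\ge0,\ \int q\le s\right\},\qquad \mu^*=\int_0^\infty Q^*(s)\,ds .$$

Our main result is that

$$\frac{c}{m^4}\ \le\ \mu(m,\Delta)-\mu^*\ \le\ \frac{CL^2}{m^4}\qquad\text{for } m\ge1,\quad 0<\Delta\le\Delta_0(f,m), \tag{1.2}$$

where $C$ is an absolute constant and $c>0$ depends only on $f$. In particular, with a single sweep width the penalty does not vanish as $\Delta\to0$.

Section 2 puts $Q^*$ in a form which can be compared with tracks. Theorem 3.3 gives the upper bound in (1.2) by applying Stone's rule to sweeps on $m$ widely separated scales. Theorem 4.3 gives the lower bound. Section 5 treats a normal distribution, for which exact results are possible. We do not determine the best constants or estimate how widely the scales must be separated. Curved tracks and other detection laws are not considered.

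Besides [11], two lines of earlier work are related to ours. De Bruijn and Erdős [3] showed that the initial segments of a sequence on a circle cannot all be nearly equally spaced, which is the obstacle underlying the case $m=1$. Sharp inequalities for sums of inverse squares were proved on the circle by Ambrus, Ball, and Erdélyi [1], with unequal weights on spheres by Galicer, Ortega-Moreno, and Pinasco [6], and for centered Gaussian vectors by Ouimet and Greaves [9]. Lemma 2.2 and Theorem 5.1(i) are one-dimensional relatives of these inequalities, proved by the classical method of subharmonic functions (see [10]). Such inequalities concern a single configuration, whereas (1.2) concerns a growing one.

## 2. OPTIMAL ALLOCATION

Write $P=(x,y)$ and $r^+=\max(r,0)$, and define

$$\varphi(r)=2\sqrt{r^+/\pi},\qquad u=-\log f,\qquad I(t)=\int\varphi(t-u(P))\,dP .$$

Integrals in $t$ run over the real line unless limits are shown. For $z\ge0$,

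$$e^{-r}(1-b(z))=\int(\varphi(t-r)-z)^+e^{-t}\,dt, \tag{2.1}$$

since both sides equal $e^{-r}$ at $z=0$ and have derivative $-\exp(-r-\pi z^2/4)$ in $z$. It follows that

$$Q^*(s)=\int(I(t)-s)^+e^{-t}\,dt . \tag{2.2}$$

Indeed, (2.1) shows that the right side is a lower bound. It is attained by the usual optimal allocation $q=\varphi(t_s-u)$, where $I(t_s)=s$. Thus $Q^*$ is convex, and

$$\lambda(s)=-\frac{d}{ds}Q^*(s)=e^{-t_s}$$

is decreasing, with $0<\lambda\le F$. Since $Q^*(s)\le1-b(s/L^2)$, we have $\mu^*<\infty$.

The *hazard* of a set of legs at $P$ is minus the logarithm of the probability that they all miss a target at $P$. Vertical tracks at the multiples of $d$, each of sweep width $zd$, have hazard $X_z(x/d)$, where

$$X_z(\tau)=\frac{\delta}{\sin^2\pi\tau},\qquad \delta=\frac{\pi z^2}{4}.$$

We regard $X_z$ as a random variable by taking $\tau$ uniform on $[0,1)$. Note that $\varphi(\delta)=z$.

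**LEMMA 2.1:** For every real $r$,

$$E\,\varphi(r-X_z)=(\varphi(r)-z)^+ . \tag{2.3}$$

**PROOF:** Both sides vanish if $r\le\delta$, so let $r>\delta$. We have $X_z=\delta(1+Y^2)$, where $Y$ is a standard Cauchy variable. Consider $\sqrt{r-\delta-\delta\zeta^2}+i\sqrt\delta\,\zeta$, with the root positive on the imaginary axis. This function is bounded and analytic in the upper half plane, and its real part at a real point $y$ is $\sqrt{(r-\delta-\delta y^2)^+}$. Poisson's formula at $\zeta=i$ gives $E\sqrt{(r-X_z)^+}=\sqrt r-\sqrt\delta$, which is (2.3). ∎

By (2.1) and (2.3), $Ee^{-X_z}=1-b(z)$, which is Koopman's formula (1.1). Since $1-b$ is log-concave, $b'(0)=1$, and $X_z/2=X_{z/\sqrt2}$, we obtain

$$Ee^{-X_z}\le e^{-z},\qquad Ee^{-X_z/2}\le e^{-z/\sqrt2}. \tag{2.4}$$

Lemma 2.1 says that a regular sweep lowers the mean of $\varphi$ by exactly the effort spent, as long as that much remains. The next lemma shows that no arrangement of parallel tracks lowers it by more.

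**LEMMA 2.2:** Let $v(x)=\sum w_i^2/(4\pi(x-x_i)^2)$ be a finite sum with $w_i>0$, and let $W=\sum w_i$. Then for $t>0$,

$$\int_{-\infty}^{\infty}[\varphi(t)-\varphi(t-v(x))]\,dx\le W . \tag{2.5}$$

Consequently, for any interval $J$ of length $h$,

$$\int_J e^{-v(x)}\,dx\ge h\,(1-b(W/h)). \tag{2.6}$$

**PROOF:** Merging terms with the same $x_i$ decreases $W$, so we may take the $x_i$ distinct. Put $a_i=w_i/(2\sqrt\pi)$ and $A=\sum a_i$.

The function $|\operatorname{Re}\sqrt\zeta|$ is continuous and subharmonic in the plane. Indeed, it has its minimum at $0$, and elsewhere it is locally the larger of two harmonic functions. Hence

$$g(\zeta)=\left|\operatorname{Re}\sqrt{t-v(\zeta)}\right|-\sqrt t-\sum_i\frac{a_i\operatorname{Im}\zeta}{|\zeta-x_i|^2}$$

is subharmonic in the upper half plane. Near $x_i$ the root is $\pm ia_i/(\zeta-x_i)+O(1)$, so $g$ is bounded. Therefore

$$y\,g(iy)\le\frac1\pi\int\frac{y^2}{x^2+y^2}\,g(x)\,dx .$$

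As $y\to\infty$, the left side tends to $-A$. On the real line $g=\sqrt{(t-v)^+}-\sqrt t$, which is integrable. Thus $-\int g\le\pi A$, which is (2.5).

The integrand in (2.5) is nonnegative, so $\int_J\varphi(t-v)\ge h(\varphi(t)-W/h)^+$. Multiplying by $e^{-t}$, integrating, and using (2.1) gives (2.6). ∎

**THEOREM 2.3:** For each $\eta>0$ there is a constant $K_\eta$, depending on $f$ but not on the directions of the axes, with the following property. Any finite set of vertical legs with total effort $s$ fails with probability at least

$$Q^*(s)-\eta-K_\eta\sum w_i^2\ell_i .$$

**PROOF:** Cut $R$ into vertical strips of equal breadth $h$. Let $\bar f(x,y)$ be the mean of $f(\cdot,y)$ across the strip containing $x$. By continuity of translation in $L^1$, we may choose $h$, independently of the axes, so that $\int|f-\bar f|\le\eta/2$.

Let $v_0(P)$ be the hazard due to the legs in the strip of $P$. Let $hq(P)$ be the total sweep width of those among them which cover the ordinate of $P$. Then $\int q\le s$, and (2.6) yields

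$$\int\bar fe^{-v_0}\ge\int\bar f\,(1-b(q))=\int f\,(1-b(q))\ge Q^*(s).$$

Unless $P$ is within $\varepsilon$ of a side of its strip, any other leg covering its ordinate adds at most $w_i^2/(4\pi\varepsilon^2)$ to the hazard. The probability of failure is therefore at least

$$Q^*(s)-\frac\eta2-\frac{2FL^2\varepsilon}{h}-\frac{FL}{4\pi\varepsilon^2}\sum w_i^2\ell_i .$$

Taking $\varepsilon$ small completes the proof. ∎

## 3. APPROXIMATION WITH $m$ SWEEP WIDTHS

In this section $c$ and $C$ denote positive absolute constants. The plan is built from $M=9n$ *layers*. Layer $j$ consists of vertical tracks across $R$ with spacing $d_j$ and sweep width $z_jd_j$, where $d_1\gg d_2\gg\cdots\gg d_M$. We take

$$z_j=j/n^2\qquad\text{for }1\le j\le n .$$

The remaining $z_j$ run through $1/n,\ 1/(n-1),\ \ldots,\ 1$, each value being used eight times. Thus $z_j$ is nondecreasing and at most 1. Put $\delta_j=\pi z_j^2/4$ and $Z_j=z_1+\cdots+z_j$. Then

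$$8\log(n+1)\le Z_M\le 9+8\log n. \tag{3.1}$$

Every layer is eventually run over all of $R$, so only the order has to be chosen. Following [11], we always search where the density of an undetected target is highest. Here that density includes the ridges left between the tracks of the coarser layers.

We first study an ideal schedule in which the scales are infinitely far apart. Give $\Omega=R\times[0,1)^M$ Lebesgue measure and coordinates $(P,\tau_1,\ldots,\tau_M)$. Let

$$X_j=X_{z_j}(\tau_j),\qquad V_j=X_1+\cdots+X_j,\qquad v_j=u(P)+V_j .$$

A *piece* of layer $j$ is a point $(P,\tau_1,\ldots,\tau_{j-1})$, and its *level* is $v_{j-1}$. The effort of a set of such pieces is $z_j$ times its measure.

The ideal schedule takes the pieces of all layers in order of increasing level, with ties broken by $j$ and then by $x$. It ends at time $H=L^2Z_M$. Its failure probability $Q_0(s)$ is the integral over $\Omega$ of $f\exp(-\sum X_j)$, where the sum runs over the pieces taken by time $s$. Define

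$$\gamma_j=\sup_r E\left[e^{-V_{j-1}/2};\ r<V_{j-1}\le r+\delta_j\right].$$

**LEMMA 3.1:** The ideal schedule satisfies

$$\int_0^HQ_0(s)\,ds\le\mu^*+He^{-Z_M}+CL^2\sum_j z_j^3\gamma_j .$$

**PROOF:** Fix $s$, and let $\theta=\theta(s)$ be the level being searched at that time. Suppose first that $\theta$ is finite. At each point of $\Omega$ the pieces already taken are those of layers $1,\ldots,J$ for some $J$. The event $J\ge j$ depends only on $(P,\tau_1,\ldots,\tau_{j-1})$ and implies $v_{j-1}\le\theta$. If $J<M$, then $v_J\ge\theta$. Let

$$B(r)=\int_\theta^\infty\varphi(t-r)e^{-t}\,dt .$$

For $r\ge\theta$ we have $B(r)=e^{-r}$. Hence $e^{-v_J}\le B(v_J)+e^{-v_M}$, and by (2.4),

$$Q_0(s)\le\int_\Omega B(v_J)+e^{-Z_M}. \tag{3.2}$$

By Lemma 2.1,

$$EB(r+X_j)-B(r)+z_je^{-\theta}=\int_\theta^\infty(z_j-\varphi(t-r))^+e^{-t}\,dt .$$

The right side vanishes for $r\le\theta-\delta_j$ and is at most $z_j\delta_je^{-\theta}$ for $r\le\theta$. Set $r=v_{j-1}$, integrate over $\{J\ge j\}$, and sum on $j$. Since $\sum z_j|\{J\ge j\}|=s$, we obtain

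$$\int_\Omega B(v_J)\le\int_\theta^\infty(I(t)-s)e^{-t}\,dt+e^{-\theta}\sum_jz_j\delta_j\,\big|\{\theta-\delta_j<v_{j-1}\le\theta\}\big| .$$

The first term on the right is at most $Q^*(s)$ by (2.2). On the $j$th set, $e^{-\theta/2}\le\sqrt f\,e^{-V_{j-1}/2}$. Thus (3.2) gives

$$Q_0(s)\le Q^*(s)+e^{-Z_M}+e^{-\theta(s)/2}\left(\int\sqrt f\right)\sum_jz_j\delta_j\gamma_j . \tag{3.3}$$

If $\theta(s)=\infty$, all layers are complete wherever $f>0$, and (3.3) again holds.

Because time equals effort,

$$\int_0^He^{-\theta(s)/2}\,ds=\sum_jz_j\int_\Omega e^{-v_{j-1}/2}\le\left(\int\sqrt f\right)\sum_jz_je^{-Z_{j-1}/\sqrt2}\le C\int\sqrt f .$$

Since $(\int\sqrt f)^2\le L^2$, the lemma follows on integrating (3.3). ∎

**LEMMA 3.2:** We have $\sum_jz_j^3\gamma_j\le Cn^{-4}$.

**PROOF:** On $(\delta_i,\infty)$ the variable $X_i$ has density

$$\frac{\sqrt{\delta_i}}{\pi x\sqrt{x-\delta_i}}\ge\frac{\sqrt{\delta_i}}{\pi x^{3/2}} .$$

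Let $0<|k|\le1/\delta_i$. The law of $X_i$ then contains a uniform component on $[2\pi/|k|,\,4\pi/|k|]$ of mass $cz_i\sqrt{|k|}$. This component contributes nothing to $Ee^{ikX_i}$, so $|Ee^{ikX_i}|\le\exp(-cz_i\sqrt{|k|})$.

Esseen's inequality [5] states that for any real random variable $V$ and any $\delta>0$,

$$\sup_r\Pr\{r\le V\le r+\delta\}\le C\delta\int_{-1/\delta}^{1/\delta}|Ee^{ikV}|\,dk .$$

Since the $\delta_i$ are nondecreasing, it follows that

$$\sup_r\Pr\{r\le V_j\le r+\delta\}\le C\delta/Z_j^2\qquad\text{for }\delta\ge\delta_j . \tag{3.4}$$

For $2\le j\le n$ this gives $\gamma_j\le C\delta_j/Z_{j-1}^2\le C/j^2$, and $\gamma_1\le1$. The first $n$ terms therefore contribute at most $C\sum_{j\le n}j/n^6\le Cn^{-4}$.

Now let $j>n$ and $z_j=1/i$. Then $Z_{j-1}-Z_n\ge8\log\frac{n+1}{i+1}$. Condition on $V_{j-1}-V_n$ and apply (3.4) to $V_n$, noting that $Z_n\ge1/2$. With (2.4) this gives

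$$\gamma_j\le C\delta_j\,Ee^{-(V_{j-1}-V_n)/2}\le\frac{C}{i^2}\left(\frac{i+1}{n+1}\right)^{5}.$$

Thus each of the last $8n$ terms is at most $Cn^{-5}$. ∎

We now pass from the ideal schedule to actual legs.

**THEOREM 3.3:** If $f$ is bounded and vanishes outside a disc of diameter $L$, then for every $m\ge1$ and $\Delta>0$,

$$\mu(m,\Delta)\le\mu^*+CL^2m^{-4}.$$

Parallel legs suffice for this bound.

**PROOF:** A sweep of $R$ with spacing and sweep width both equal to $d\le L$ uses effort at most $2L^2$. It has hazard at least $1/(4\pi)$ throughout $R$. Repeating it forever therefore finds a target at any point of $R$ in mean time at most $CL^2$. This settles the case $m<9$. Otherwise let $n=\lfloor m/9\rfloor$. By (3.1) and the two lemmas,

$$\int_0^HQ_0\le\mu^*+CL^2n^{-4}.$$

Choose times $0=s_0<\cdots<s_N=H$ with gaps at most $L^2n^{-4}$. Since $Q_0$ is decreasing,

$$\sum_k(s_k-s_{k-1})Q_0(s_{k-1})\le\mu^*+CL^2n^{-4}. \tag{3.5}$$

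Let $k_j(P,\tau_1,\ldots,\tau_{j-1})\in\{1,\ldots,N\}$ be the stage in which a piece is taken. After changes on sets of arbitrarily small measure, each $k_j$ is constant on the boxes of a finite grid. The efforts and failure probabilities at the ends of the stages change arbitrarily little, so we may retain (3.5).

Place the tracks of layer $j$ at the multiples of $d_j$ in $[0,L]$, and cut them into legs at the ordinates of the grid. Run the leg through $P=(x,y)$ in stage

$$k_j(P,\{x/d_1\},\ldots,\{x/d_{j-1}\}),$$

where braces denote fractional parts. Let $d_M\to0$, then $d_{M-1}\to0$, and so on. We claim that the effort and failure probability at the end of each stage tend to their ideal values.

Fix a stage $k$ and the spacings $d_1,\ldots,d_{j-1}$. The set $G$ of points $P$ at which the displayed number is at most $k$ is a finite union of rectangles. As $d_j\to0$, the effort of layer $j$ through stage $k$ tends to $z_j|G|$. Tracks farther than $\varepsilon$ from $P$ contribute $O(d_j/\varepsilon)$ to the hazard. So for almost every $P$, the hazard of this part of layer $j$ is

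$$1_G(P)\,X_{z_j}(x/d_j)+o(1).$$

Suppose the limits for the finer layers have been taken. Up to a negligible error, every integrand which still involves $d_j$ is then a finite sum of terms $g(P)h(x/d_j)$, with $g$ integrable and $h$ bounded and of period 1. For such terms

$$\int g(P)h(x/d_j)\,dP\to\int g(P)\,dP\int_0^1h(\tau)\,d\tau ,$$

as one sees by approximating $g$ by step functions. Thus each limit replaces $\{x/d_j\}$ by an independent uniform variable $\tau_j$, which proves the claim.

We may therefore fix the $d_j$ so that the $N$ stages contribute at most $\mu^*+CL^2n^{-4}$ to $\int Q$ and leave a failure probability of at most $2e^{-Z_M}$. The lengths of the legs do not depend on the $d_j$, so we may also arrange that the mesh is $\Delta$. Finally, repeat layer $M$ forever. Since $z_M=1$, this adds at most $CL^2e^{-Z_M}\le CL^2n^{-8}$ to the mean time. The plan uses at most $9n\le m$ sweep widths. ∎

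## 4. LOWER BOUND ON THE PENALTY

With only $m$ widths, many legs must pass within about $m$ sweep widths of an earlier leg of similar width. Such a leg spends a fraction of order $m^{-2}$ of its effort on ground which is already clear. We shall recover this effort by a random alteration of the plan and then apply Theorem 2.3 to the altered legs. The first lemma expresses a leg, up to a constant factor, as an average of displaced legs, some of which are very narrow.

**LEMMA 4.1:** There are independent random variables $\beta>0$ and $\Xi$, and a number $\kappa\in(0,1)$, such that

$$E\,p\!\left(\frac{x-\Xi}{\beta}\right)=\kappa\,p(x)\qquad\text{for all }x . \tag{4.1}$$

Moreover, $E\beta=\kappa$, $E\beta^2<\infty$, $\Pr\{\beta\le\varepsilon\}>0$ for every $\varepsilon>0$, and $\Xi$ has a density at least $p/2$.

**PROOF:** Let $\beta=a\sqrt{2\pi}\,|N|$, where $N$ is standard normal and $a>0$ is small. Put $\kappa=E\beta=2a$. Then

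$$\kappa^{-1}E\,p(x/\beta)=\frac1{2a}\left(1-\frac{|x|}{\sqrt{x^2+a^2}}\right)=\int_0^1\frac{ar}{\pi(x^2+a^2r^2)}\,\frac{r\,dr}{\sqrt{1-r^2}} .$$

This is a mixture of Cauchy densities. Its Fourier transform is $\psi(a|k|)$, where

$$\psi(k)=\int_0^1e^{-kr}\frac{r\,dr}{\sqrt{1-r^2}} .$$

For $k\ge0$ we have $1/\psi=O(1+k^2)$, $|\psi'|\le\psi$, and $|\psi''|\le\psi$. Hence the first two derivatives of $1/\psi$ are also $O(1+k^2)$.

The function $p(x)-1/(4\pi(1+x^2))$ is smooth, and it and all its derivatives are $O(x^{-4})$ at infinity. Thus $\hat p$ is twice continuously differentiable on $[0,\infty)$, and $\hat p$, $\hat p'$, and $\hat p''$ decrease faster than any power. Define

$$G(k)=\hat p(k)\left(\frac1{\psi(ak)}-1\right),\qquad g(x)=p(x)+\frac1\pi\int_0^\infty G(k)\cos kx\,dk .$$

Two integrations by parts give

$$\pi(1+x^2)\,|g(x)-p(x)|\le|G'(0)|+\int_0^\infty(|G|+|G''|)\,dk .$$

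The right side tends to 0 with $a$, by dominated convergence. Since $(1+x^2)p(x)$ is bounded away from 0, we can fix $a<1/2$ so that $g\ge p/2$. Since $\hat g(k)\psi(a|k|)=\hat p(k)$, the function $g$ is a probability density, and (4.1) holds when $\Xi$ has this density. ∎

From here on, $c,c_1,c_2,\ldots$ are positive constants depending only on $f$, and not on the axes. The next lemma puts no condition on the lengths of the legs.

**LEMMA 4.2:** Consider a plan of vertical legs with sweep widths at most $\Delta\le L/(4m)$. Suppose that legs with widths in the union of $m$ intervals $[\omega_k,2\omega_k]$ account for at least $L^2$ of the first $4L^2$ units of effort. For $H\ge5L^2$ and $\eta>0$, put $\eta'=\eta+K_\eta(1+E\beta^2)\Delta H$. Then

$$\int_0^H(Q(s)-Q^*(s))\,ds\ge c\,m^{-4}-H\eta' .$$

**PROOF:** Let $S=4L^2$, $D=Q-Q^*$, and $\lambda_1=\lambda(5L^2)$. By Theorem 2.3, $D+\eta'\ge0$ on $[0,H]$.

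*Step 1: crowded times.* Suppose that at some time the searcher is at $(\xi,y)$ on a leg of width $w$. Call this time *crowded* if either of the following holds:

(a) an earlier leg of width at least $w/2$, called the *witness*, covers the ordinate $y$ at an abscissa $\xi'$ with $|\xi'-\xi|\le8mw$;

(b) $(\xi,y)\notin R$.

In case (b) no witness is needed, and we choose $\xi'$ with $|\xi'-\xi|\le w$ so that $f(x,y)=0$ for $|x-\xi'|\le w$.

Fix $y\in[0,L]$ and $k$. Consider the legs with widths in $[\omega_k,2\omega_k]$ which cross $y$ at uncrowded times. Their abscissas lie in $[0,L]$ and are more than $8m\omega_k$ apart, so their total width is at most $L/(4m)+\Delta\le L/(2m)$. Summing on $k$ and integrating in $y$, we find that such crossings take time at most $L^2/2$. Hence the set $T$ of crowded times in $[0,S]$ satisfies

$$|T|\ge L^2/2. \tag{4.2}$$

*Step 2: a random alteration.* Fix $s\in[0,S]$ and $0<\sigma\le L^2/4$. Call the legs run by time $s$ *old*, and those run between $s$ and $s+\sigma$ *new*. Subdivide them so that any two have the same or nonoverlapping ranges of ordinates, and so that each is crowded throughout, with a single $\xi'$, or not at all.

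Treat each new leg independently. With probability $1/2$, keep it. Otherwise replace it by a leg with the same ordinates, abscissa $\xi+w\Xi$, and width $w\beta$, using a fresh copy of $(\beta,\Xi)$. By Lemma 4.1, this multiplies its expected effort, and its expected detection probability at every point, by $\alpha=(1+\kappa)/2$.

For $p_i\in[0,1]$, the product $\prod(1-\alpha p_i)$ is convex in $\alpha\in[0,1]$. So the old and altered legs together have expected effort $s+\alpha\sigma$ and expected failure probability at most

$$(1-\alpha)Q(s)+\alpha Q(s+\sigma). \tag{4.3}$$

*Step 3: removal of wasted legs.* Fix $\varepsilon\le1/4$ so small that

$$F\left(e^{-1/(64\pi\varepsilon)}+\sqrt\varepsilon\right)\le\lambda_1/2 .$$

Call the replacement of a crowded leg *wasted* if $\beta\le\varepsilon$, its abscissa is within $\varepsilon w$ of $\xi'$, and its witness, if it has one, is old or has been kept. Let $U$ be the total effort of the wasted legs. The condition on the abscissa confines $\Xi$ to an interval of length $2\varepsilon$ inside $[-8m-1,\,8m+1]$, where its density is at least a constant times $m^{-2}$. By independence,

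$$EU\ge c_1m^{-2}\,\big|T\cap(s,s+\sigma]\big| . \tag{4.4}$$

Delete all wasted legs. Their witnesses remain. Therefore, at lateral ranges up to $\sqrt\varepsilon\,w$ from a deleted leg, the density of a target missed by the remaining legs is at most $Fe^{-1/(64\pi\varepsilon)}$. Beyond that range the density is at most $F$, and

$$\int_{|x|>\sqrt\varepsilon\,w}p\!\left(\frac{x}{\beta w}\right)dx\le\frac{\beta^2w}{2\pi\sqrt\varepsilon}\le\sqrt\varepsilon\,\beta w .$$

By the union bound, the deletions raise the failure probability by at most $\lambda_1U/2$.

*Step 4: comparison with $Q^*$.* The remaining legs have expected effort $s+\alpha\sigma-EU$. By Theorem 2.3 and the convexity of $Q^*$, their expected failure probability is at least

$$Q^*(s+\alpha\sigma-EU)-\eta'\ \ge\ Q^*(s+\alpha\sigma)+\lambda_1EU-\eta' .$$

The chord of $Q^*$ over $[s,s+\sigma]$ lies at most $\sigma(\lambda(s)-\lambda(s+\sigma))$ above $Q^*$. Comparing with (4.3) and Step 3, we get

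$$\frac{\lambda_1}{2}EU\le(1-\alpha)D(s)+\alpha D(s+\sigma)+\eta'+\sigma(\lambda(s)-\lambda(s+\sigma)).$$

Integrate over $s\in[0,S]$. By (4.2),

$$\int_0^S|T\cap(s,s+\sigma]|\,ds\ge\sigma(|T|-\sigma)\ge\sigma L^2/4 .$$

Also $\int_0^S(\lambda(s)-\lambda(s+\sigma))\,ds\le F\sigma$. Using (4.4) and $D+\eta'\ge0$, we conclude that

$$c_2\,\sigma m^{-2}-F\sigma^2\le\int_0^H(D(s)+\eta')\,ds .$$

The choice $\sigma=m^{-2}\min\{L^2/4,\ c_2/(2F)\}$ proves the lemma. ∎

**THEOREM 4.3:** Let $f$ be bounded and have bounded support. There is a $c=c(f)>0$, and for each $m$ a $\Delta_0(f,m)>0$, with the following property. Let a plan have mesh $\Delta\le\Delta_0$ and legs in any directions, and suppose that its sweep widths lie in the union of $m$ intervals $[\omega_k,2\omega_k]$. Then

$$\mu\ge\mu^*+c\,m^{-4}.$$

**PROOF:** We reduce to vertical legs. Fix $H\ge5L^2$ and $0<\chi<1/2$, and let $\vartheta\in[0,\pi/2]$ be the angle between a leg and the vertical. If the axes are chosen at random, then $\cos\vartheta<1/2$ with probability $1/3$, and $\cos\vartheta<\chi$ with probability at most $\chi$. By Markov's inequality, the following two conditions fail with probabilities at most $4/9$ and $1/2$:

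(i) legs with $\cos\vartheta\ge1/2$ account for at least $L^2$ of the first $4L^2$ units of effort;

(ii) legs with $\cos\vartheta<\chi$ account for at most $2\chi H$ of the first $H$ units.

Choose axes for which both hold. We now alter the legs run by time $H$. The resulting change in $Q(s)$ is at most $F$ times the sum of the $L^1$ distances between the old and new detection probabilities of the legs.

First replace each leg having $\cos\vartheta<\chi$ by a vertical leg of width $\Delta$ and equal effort whose ordinates lie outside $[0,L]$. This changes $Q(s)$ by at most $2F\chi H$.

Any other leg lies on a line $x=\xi(y)$. Replace its detection probability by the function which equals

$$p\!\left(\frac{x-\xi(y)}{w/\cos\vartheta}\right)$$

when $y$ is an ordinate of the leg, and 0 otherwise. At lateral range $\rho$, this shifts the swath along the leg by $|\rho|\tan\vartheta$. The $L^1$ change is therefore at most

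$$2\int p(\rho/w)\min(|\rho|/\chi,\ \ell)\,d\rho\ \le\ w\ell\,e(\Delta),\qquad e(\Delta)=2\int p(x)\min(\Delta|x|/\chi,\ 1)\,dx .$$

Here $e(\Delta)\to0$ as $\Delta\to0$. The same bound applies to a partly completed leg of length at least $w/\Delta$. For a shorter part, the change is at most $(w^2/\Delta)e(\Delta)\le\Delta e(\Delta)$.

Finally, replace $\xi(y)$ by a step function, with arbitrarily small error. The leg has now become a sequence of vertical legs of width $w/\cos\vartheta\le\Delta/\chi$ with the same total effort.

By (i), Lemma 4.2 applies to the new plan, with $2m$ and $\Delta/\chi$ in place of $m$ and $\Delta$, as soon as $\Delta\le\chi L/(8m)$. Hence

$$\mu-\mu^*\ge\frac{c}{(2m)^4}-\int_H^\infty Q^*-H\eta-2F\chi H^2-K_\eta(1+E\beta^2)\frac{\Delta H^2}{\chi}-FH(H+\Delta)e(\Delta).$$

Choose first $H$, then $\eta$ and $\chi$, and then $\Delta_0$, so that the subtracted terms total at most half of the first term. These choices depend only on $f$ and $m$. ∎

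Theorems 3.3 and 4.3 together give (1.2). Theorem 4.3 also shows that many similar widths are of little help. To bring the limiting penalty below $\varepsilon$, the ratio of the largest width to the smallest must be at least $\exp(c\,\varepsilon^{-1/4})$ for small $\varepsilon$.

## 5. EXAMPLE

The penalty in (1.2) comes from imposing two requirements together: the tracks must be nested in time, and the widths must be few. In the following example neither requirement alone causes any loss. Let the target be normally distributed about a line,

$$f(x,y)=\pi^{-1/2}e^{-x^2},\qquad0\le y\le1 .$$

Formula (2.2) still applies and gives $Q^*(s)=e^{-s/\sqrt\pi}$. A *full leg* is a vertical leg from $y=0$ to $y=1$.

**THEOREM 5.1:** For this density the following hold.

(i) Any finite set of vertical legs with total effort $s$ fails with probability at least $Q^*(s)$.

(ii) For every $n$ and $w$, equality is attained by $n$ full legs of width $w$ at the abscissas $h_i\sqrt{w/(2\sqrt\pi)}$, where $h_1,\ldots,h_n$ are the zeros of the Hermite polynomial $H_n$.

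(iii) For every $\Delta>0$ there is a plan whose $k$th increment consists of $2^{k-1}$ full legs of total effort $\Delta$, and which satisfies $Q(k\Delta)=Q^*(k\Delta)$ for all $k$. In particular, $\mu\le\mu^*+\Delta$.

**PROOF:** Use the notation $a_i$, $A$, $v$ of Lemma 2.2 for the legs covering a given ordinate. Repeat the proof of that lemma with

$$g(\zeta)=\left|\operatorname{Re}\sqrt{t-\zeta^2-v(\zeta)}\right|-\operatorname{Im}\zeta-\sum_i\frac{a_i\operatorname{Im}\zeta}{|\zeta-x_i|^2}.$$

At infinity the root is $\pm(-i\zeta+it/(2\zeta))+O(|\zeta|^{-3})$. Hence $g$ is bounded and $y\,g(iy)\to t/2-A$. It follows that

$$\int\sqrt{(t-x^2-v(x))^+}\,dx\ge\pi(t/2-A)^+ .$$

By (2.1), $\pi^{-1/2}\int e^{-x^2-v}\,dx\ge e^{-2A}$. The mean of $2A$ over $0\le y\le1$ is at most $s/\sqrt\pi$, so Jensen's inequality gives (i).

Say that a set of full legs is *balanced* if

$$x_i=\sum_{j\ne i}\frac{a_j}{x_i-x_j}\qquad\text{for all }i. \tag{5.1}$$

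Let $\Phi(x)=x-\sum a_i/(x-x_i)$. When (5.1) holds, the simple poles of $\Phi^2$ cancel, and

$$x^2+v(x)=\Phi(x)^2+2A .$$

By Boole's theorem [2], a map of the form $\Phi$ with all $a_i>0$ preserves Lebesgue measure. Thus a balanced set fails with probability exactly $e^{-2A}=Q^*(s)$. Stieltjes' relations $h_i=\sum_{j\ne i}1/(h_i-h_j)$ (see Section 6.7 of [12]) now give (ii).

For (iii), it suffices to show that a balanced set $x_1<\cdots<x_n$, possibly empty, can be enlarged to a balanced set by $n+1$ legs of total effort $\Delta$. Put $a=\Delta/(2\sqrt\pi)$, $x_0=-\infty$, and $x_{n+1}=\infty$. For points $\xi_j\in(x_j,x_{j+1})$, $0\le j\le n$, define $a_j'$ by

$$\sum_{j=0}^n\frac{a_j'}{x-\xi_j}=a\,\frac{\prod_{i=1}^n(x-x_i)}{\prod_{j=0}^n(x-\xi_j)} . \tag{5.2}$$

The $a_j'$ depend continuously on the $\xi_j$, sum to $a$, and are positive because the two sets of points interlace. Add legs of width $2\sqrt\pi\,a_j'$ at the $\xi_j$. Since (5.2) vanishes at each $x_i$, condition (5.1) still holds at the old legs. At the new legs it reads

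$$E_j=\Phi(\xi_j)-\sum_{k\ne j}\frac{a_k'}{\xi_j-\xi_k}=0 .$$

Whatever the positions of the other new legs,

$$\Phi(\xi_j)-\frac{a}{\xi_j-x_j}\le E_j\le\Phi(\xi_j)+\frac{a}{x_{j+1}-\xi_j}.$$

Since $\Phi$ runs from $-\infty$ to $\infty$ on each interval, there is a compact box on whose two $j$th faces $E_j$ has opposite signs, for every $j$. The Poincaré–Miranda theorem gives a common zero of the $E_j$, as required.

Starting from the empty set, we obtain increments of $1,2,4,\ldots$ legs. Finally, $Q(s)\le Q^*(s-\Delta)$ for $s\ge\Delta$, so $\mu\le\mu^*+\Delta$. ∎
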